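# A Sublogarithmic Approximation for Multiprocessor Scheduling Under Uncertainty with Forest Precedence Constraints

Claude

*Autonomous unpublished manuscript*

In *multiprocessor scheduling under uncertainty* (SUU), $n$ unit-length jobs with precedence constraints must be run on $m$ unreliable machines. Each attempt of machine $i$ at job $j$ fails independently with probability $q_{ij}$, and the objective is the expected makespan. Let $N=n+m$. For precedence constraints forming a directed forest, Crutchfield, Dzunic, Fineman, Karger and Scott obtained the approximation ratio $O(\log N\log n\log\log\min\{m,n\})$.

We give a randomized polynomial-time $O(\sqrt{\log N}\,(\log\log N)^4)$-approximation for all directed forests. The usual lower bounds, machine load and path length, cannot certify such a ratio, because their gap on trees is $\Omega(\log N/\log\log N)$. We use a stronger linear program and round it with the help of a product-form queueing network.

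## 1 Introduction

A scheduler for unreliable machines must decide how much to replicate. Giving one job several machines makes it more likely to finish, but takes capacity from other jobs. Precedence constraints raise the cost of a mistake, since one unlucky job holds up all of its successors. Trees are a natural case: they describe computations that split a task into subtasks or combine partial results.

### Related work

Malewicz [12] introduced SUU and proved it NP-hard. Lin and Rajaraman [11] found the first approximation algorithms, for independent jobs, disjoint chains and directed forests. Crutchfield et al. [2] improved all three ratios, and we know of no published improvement since.

Both papers treat forests with the decomposition of Kumar, Marathe, Parthasarathy and Srinivasan [9], who studied the deterministic problem. The forest is split into $O(\log n)$ layers of chains, and the layers are run one after another. This costs a logarithmic factor however well chains are scheduled.

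Haeupler, Hershkowitz and Wajc [7] cut trees into short paths and apply random delays to schedule multicasts. In their setting each tree uses each resource at most once. For general dags, Guruswami, Ren and Tang [6] rule out constant ratios unless P = NP, even for deterministic unit jobs.

### Our results

**Theorem 1.** *If the precedence constraints form a directed forest, then SUU has a randomized polynomial-time schedule with expected makespan $O(\sqrt{\log N}\,(\log\log N)^4)\cdot\mathrm{OPT}$, where $N=n+m$.*

| Precedence constraints | Crutchfield et al. [2] | This paper |
|---|---|---|
| Independent | $O(\log\log\min\{m,n\})$ | not improved |
| Disjoint chains | $O(\log N\log\log\min\{m,n\})$ | $O(\sqrt{\log N}(\log\log N)^4)$ |
| Directed forests | $O(\log N\log n\log\log\min\{m,n\})$ | $O(\sqrt{\log N}(\log\log N)^4)$ |

The failure probabilities and arc orientations are arbitrary. Taking $q_{ij}\in\{0,1\}$ gives deterministic unit jobs with restricted assignment and forest constraints. The guarantees of [9] for that problem are at least logarithmic, so the theorem appears to be new there too.

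Up to powers of $\log\log N$, our schedule has $\sqrt{\log N}$ rounds. Each round costs OPT and advances through $\sqrt{\log N}$ layers of the forest. This is possible because our linear program bounds the load of every small neighborhood in a tree.

Several ideas are borrowed. The neighborhood constraints are in the spirit of spreading metrics [5] and the distance variables of [3]. Random delays at several scales go back to Leighton, Maggs and Rao [10], and cutting trees by subtree size to Sleator and Tarjan [15]. Product-form networks and their balance equations are classical [8], and have been emulated to build packet schedulers [4, 13]. Our network must also let one job use many machines at once. We also use sorted rounding as in [14], and a separation of small and large demands similar to those used for sparse packing programs [1].

### Paper organization

Section 2 fixes the model. Section 3 gives a subroutine for chains, and Section 4 uses it to prove Theorem 1. Three proofs are deferred to Appendix A.

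## 2 Preliminaries

### The SUU problem

A job is *eligible* when all its predecessors in the precedence dag have finished. In each step, each machine runs at most one eligible job, and several machines may run the same job. Machine $i$ succeeds on job $j$ with probability $p_{ij}=1-q_{ij}$, independently of everything else. A job finishes as soon as some machine succeeds on it. Every job has some $p_{ij}>0$. The dag is a *directed forest* if it has no cycle when directions are ignored.

### Schedules

A schedule may observe which jobs have finished and may toss coins. It is *polynomial-time* if each step's assignment is computed in time polynomial in the input size. OPT denotes the least expected makespan of any schedule.

Put $L=\log_2N$ and $K=\log_2L$. Running the jobs one at a time, each on its best machine, takes expected time
$$U=\sum_j 1/\max_i p_{ij}\le nm\cdot\mathrm{OPT}.$$
We may therefore assume throughout that $N$ exceeds a sufficiently large constant. Apart from standard probability inequalities, we use one earlier result.

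**Theorem 2** (Crutchfield et al. [2]). *SUU with independent jobs has a polynomial-time $O(\log\log\min\{m,n\})$-approximation, and in particular an $O(K)$-approximation.*

Any set of currently eligible jobs forms an independent instance. Its optimum is at most OPT, because one can simulate an optimal schedule for the whole instance. Hence such a set can be finished in expected time $O(K\cdot\mathrm{OPT})$.

## 3 Jobs with Chain-Like Precedence Constraints

A *ready chain* is a directed path of unfinished jobs with no unfinished predecessor outside the path. This section shows how to finish a good fraction of any collection of ready chains of bounded length and load. For weights $w$ on the chains, $w(F)$ denotes the weight of a set $F$, and $|w|$ the total weight.

**Lemma 3.** *Let $t\ge1$ and $0<\alpha\le1$. Suppose we are given disjoint ready chains, and numbers $d_j\ge1$ and $0\le y_{ij}\le d_j$ for their jobs, such that*
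$$\sum_i p_{ij}y_{ij}\ge\tfrac18,\qquad \sum_{j\in P}d_j\le t,\qquad \alpha\sum_j y_{ij}\le t$$
*for every job $j$, chain $P$ and machine $i$, respectively. Then there is a polynomial-time schedule of $O(Kt)$ steps whose set $F$ of finished chains satisfies*
$$\mathrm E\,e^{-w(F)}\le e^{-\alpha|w|/24}+1/N$$
*for every fixed choice of weights $w(P)\in[0,1]$.*

The schedule simulates a network of tokens in equilibrium. We first describe the routes of the tokens, then the network, and finally how the machines follow it.

### Operations and ports

We may assume $t\le3n$. Otherwise, bundle $h=\lfloor t/n\rfloor$ identical steps into one, and replace $p_{ij},y_{ij},d_j,t$ by
$$1-(1-p_{ij})^h,\qquad \lceil y_{ij}/h\rceil,\qquad \lceil d_j/h\rceil,\qquad 3n.$$
The length and load conditions still hold. By a union bound, the new value of $\sum_ip_{ij}y_{ij}$ is at least $1-e^{-1/8}\ge1/9$. In either case, scale $y$ down so that $\sum_ip_{ij}y_{ij}=1/9$ for every job.

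An *operation* of job $j$ is a random set $A$ of machines, drawn as follows. Lay intervals of lengths $y_{ij}/d_j$ end to end, in decreasing order of $p_{ij}$. Take the machines whose intervals meet a uniformly shifted copy of the integers. There are at most $m+1$ possible sets, and $\Pr\{i\in A\}=y_{ij}/d_j$.

Let $p(A)=\sum_{i\in A}p_{ij}$, so $\mathrm E\,p(A)=1/(9d_j)$. Each selected value $p_{ij}$ after the first is at most the average value over the preceding unit interval. Thus $p(A)\le1+\mathrm E\,p(A)\le2$.

A *port* is a pair $e=(i,k)$ of a machine and an integer $k\ge0$. Its weight is $a_e=2^{-k}$. Let $\Delta=\lceil3K\rceil$. To each operation with $p(A)>0$ we give ports on distinct machines of $A$ such that:

- their weights sum to $1$;
- a port $e$ on machine $i$ has $a_e\le4p_{ij}/p(A)$;
- either all have $k\le\Delta$ (the operation is *narrow*), or all have $k>\Delta$ (it is *wide*).

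To find them, round each positive number $\min\{1,4p_{ij}/p(A)\}$ down to a power of two. If some result is $1$, use that port alone. Otherwise the results sum to more than $2$, so those of one kind sum to at least $1$. Taken in decreasing order, their partial sums hit $1$ exactly. An operation with $p(A)=0$ has no ports and counts as wide.

A *pass* through a chain treats its jobs in order. For each job it draws operations until one *succeeds*, which happens with probability $p(A)/64$. For each operation drawn, the pass visits a *work station* and then one of two *rest stations*, according to the outcome. These three stations belong to the pair $(j,A)$ and have its ports. In expectation, job $j$ draws $576d_j$ operations, of which $576y_{ij}$ contain machine $i$.

Set $\rho=1/60$ and $H=\lceil1152\,t/\rho\rceil$. For a station $u$, let $\lambda_u$ be $\alpha/H$ times the expected number of visits to $u$ in a pass. Omit stations with $\lambda_u=0$. Then
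$$\sum_{u\text{ of chain }P}\lambda_u\le\rho\alpha,\qquad \sum_{u\text{ with a port on }i}\lambda_u\le\rho. \tag{1}$$
Let $W(u,v)$ be the total weight of the ports common to $u$ and $v$. Then $W$ is symmetric and at most $1$, and (1) gives $\sum_vW(u,v)\lambda_v\le\rho$.

### A network of tokens

Each chain has $M=N^5$ tokens. A *state* specifies:

- for each token $c$, whether it is idle or *busy* at a station $u(c)$ of its chain;
- a rooted forest on the busy tokens, unrelated to the precedence forest;
- for each port $e$, a linear order of the $n_e$ busy tokens whose stations have that port.

Let $\mu$ be the distribution on states proportional to
$$\prod_{c\text{ busy}}\frac{\lambda_{u(c)}}M\ \prod_{c\text{ with a parent }c'}W(u(c),u(c'))\ \prod_e\frac1{n_e!}. \tag{2}$$

Consider inserting an idle token $c$ at a station $u$, with no children. Its *placement* consists of its parent, if any, and its positions in the orders. Put
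$$D_c=1+\sum_{c'\ne c\text{ busy}}W(u,u(c')).$$
If $u$ has ports, then $D_c=\sum_ea_en_e$, where the sum runs over those ports and $n_e$ counts $c$ too.

Let $Q$ be the following distribution on placements. The token is a root with probability $1/D_c$ and has parent $c'$ with probability $W(u,u(c'))/D_c$. Its positions are independent and uniform.

Let $\ell_c$ be the total weight of the ports at which $c$ is first. Define $\gamma_c=\ell_c/\mathrm E_Q\ell_c$ for a narrow operation, and $\gamma_c=1$ for a wide one. For narrow operations, Jensen's inequality gives $\mathrm E_Q\ell_c=\sum_ea_e/n_e\ge1/D_c$, so
$$\gamma_c/D_c\le\ell_c\le1. \tag{3}$$
In both cases $\gamma_cQ$ is a probability distribution. In the narrow case it is sampled by choosing a port with probability proportional to $a_e/n_e$, putting $c$ first there, and drawing everything else from $Q$.

A *scan* gives each token one turn, in a fixed order. On its turn:

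- an idle token starts a pass with probability $\alpha/(HM)$;
- a busy token with a child stays where it is;
- a busy token without a child makes the next move of its pass with probability $\gamma_c/D_c$.

A token moving from work to rest keeps its placement. A token entering a work station is inserted afresh with placement drawn from $\gamma_cQ$. A token ending its pass becomes idle.

**Lemma 4.** *Every turn preserves $\mu$.*

*Proof.* Consider the turn of $c$. States in which $c$ has a child are neither left nor entered. Group the other states by the state $\xi$ obtained by making $c$ idle. The turn stays within each group, so fix one and normalize the weight of $\xi$ to $1$.

By (2), the state with $c$ at $u$ in a given placement has weight $(\lambda_u/M)D_cQ$. The flow out of it is therefore $(\lambda_u/M)\gamma_cQ$. Summing over placements, the flow out of station $u$ is $\lambda_u/M$. The flow out of $\xi$ is $\alpha/(HM)$.

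Since $\lambda$ counts expected visits, the total flow into any station $v$ is $\lambda_v/M$, and the flow into $\xi$ is $\alpha/(HM)$. The flow into a work station is spread over placements according to $\gamma_cQ$ by definition. The same holds for a rest station, because it has the same ports as its work station and the placement is kept. Thus inflow equals outflow at every state. ∎

For a function $f$ on stations, write $Z_f=\sum_{c\text{ busy}}f(u(c))$. The next lemma is proved in Appendix A.

**Lemma 5.** *A state with distribution $\mu$ can be sampled in polynomial time, up to exponentially small error. For every $f$ with values in $[0,1]$,*
$$\mathrm E_\mu e^{Z_f}\le(1+N^{-2})\exp\Big(5\sum_u\lambda_uf(u)\Big).$$

### Running the network on the machines

We sample a state from $\mu$ and perform $2H$ scans. For each chain, the first token to start a pass is its *runner* for the duration of that pass. Only runners do real work.

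Each scan takes $2\Delta+1$ machine steps. There is one step for each value $k\le\Delta$, and one for each residue modulo $\Delta$ of the values $k>\Delta$. At the start of the scan, each port is *claimed* by the first token in its order that is at a work station, if there is one. In each machine step, machine $i$ *serves* the claimed port $(i,k)$ with least $k$ among those belonging to the step.

Let $c$ be at the work station of $(j,A)$, and let $b_c$ be the weight of the served ports that it claimed. We obtain a bit for $c$ that equals $1$ with probability
$$\pi_c=1-\prod_{i\text{ serving }c}(1-p_{ij})\ge1-e^{-p(A)b_c/4}\ge p(A)b_c/8.$$
If $c$ is a runner and $j$ is unfinished, those machines really run $j$, and the bit records whether $j$ finishes. Otherwise we toss a private coin. Given the past, the bits are independent.

We now carry out the turns. At the turn of $c$, the move to the successful rest station has some prescribed probability $\pi'\le p(A)\gamma_c/(64D_c)$. Suppose $\pi'\le\pi_c$. If the bit is $1$, we make this move with probability $\pi'/\pi_c$. Whenever this move is not made, we choose among the remaining outcomes in proportion to their probabilities. The bit has not been consulted before, so the turn has its prescribed distribution.

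If $\pi'>\pi_c$, we declare a *breakdown*, stop the machines, and continue the network with private coins. Thus the network always has its exact distribution. Until a breakdown, a runner moves past a job only after that job has really finished, so the machines run only eligible jobs.

**Lemma 6.** *A breakdown occurs with probability at most $N^{-2}$.*

*Proof.* It suffices to show $\gamma_c/D_c\le8b_c$ for operations with ports. We use the following fact: a token that begins a scan at a work station keeps its ports, and its order relative to other such tokens, throughout that scan.

Suppose the operation is narrow. By this fact, if $c$ is first at a port on its turn, then it claimed that port. Claimed ports with $k\le\Delta$ are always served. Hence $\ell_c\le b_c$, and (3) applies.

Suppose the operation is wide, with work station $u$. At the start of the scan the state has distribution $\mu$. Say that a station *shadows* the port $(i,k)$ if it has a port $(i,k')$ with $k'\le k-\Delta$. Let $f(v)$ be $2^\Delta$ times the weight of the ports of $u$ shadowed by $v$. Then $f\le1$, and $\sum_v\lambda_vf(v)\le2^\Delta\rho$ by (1).

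Apply Lemma 5 to $f$ and to $W(u,\cdot)$, and recall that $2^\Delta\ge L^3$. Except with probability $O(N^{-20})$, the busy tokens shadow at most half the weight of $u$, and $Z_{W(u,\cdot)}\le20\ln N$.

Fix token stations with these two properties. Let $n_e^\circ$ count the tokens at work stations with port $e$, and let $D^\circ=\sum_ea_en_e^\circ$ over the ports of $u$. Then $D^\circ\le20\ln N$. By the fact above, $D^\circ\le D_c$ at the turn of $c$.

Given the stations, the orders are independent and uniform. So $c$ claims each of its ports $e$ independently, with probability $1/n_e^\circ$. A claimed port that is not shadowed is served. By Cauchy–Schwarz, the expected weight of such ports is at least $1/(4D^\circ)$. Each has weight at most $2^{-\Delta}$, so a Chernoff bound gives
$$\Pr\{b_c<1/(8D^\circ)\}\le\exp\big(-2^\Delta/(32D^\circ)\big)=N^{-\omega(1)}.$$
Take a union bound over the $O(N)$ scans, $O(N^2)$ stations and at most $N^6$ tokens. ∎

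*Proof of Lemma 3.* The run takes $2H(2\Delta+1)=O(Kt)$ steps. By Lemma 5 with $f=1$, at most $N$ tokens are initially busy, except with exponentially small probability.

Let $S$ be the set of chains for which an initially idle token starts a pass in the first $H$ scans. Given an initial state with at most $N$ busy tokens, chains belong to $S$ independently, each with probability at least $1-e^{-\alpha/2}\ge\alpha/3$. Hence, conditionally, $\mathrm E\,e^{-w(S)}\le e^{-\alpha|w|/6}$.

Let $f(u)$ be the weight of the chain of $u$, and let $\bar Z$ be the average of $Z_f$ over the states following the last $H$ scans. By convexity, Lemmas 4 and 5, and (1),
$$\mathrm E\,e^{\bar Z}\le(1+N^{-2})e^{\alpha|w|/12}.$$
If the runner of a chain in $S$ does not end its pass, it is busy in all those states. So, barring a breakdown, $w(F)\ge w(S)-\bar Z$, and
$$e^{-w(F)}\le e^{-w(F)/2}\le e^{-w(S)/2}e^{\bar Z/2}.$$
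Cauchy–Schwarz now gives $\mathrm E\,e^{-w(F)}\le e^{-\alpha|w|/24}+O(N^{-2})$. The sampling error, and the error from computing probabilities to polynomially many bits, also fit within the term $1/N$. ∎

## 4 Jobs with Tree-Like Precedence Constraints

We first solve a linear program and use its lengths to cut the forest into blocks. In each round we lay out all blocks on a random timetable and run its slots using Lemma 3. Very long jobs are left to Theorem 2.

### A linear program with local load constraints

Job $j$ has a start time $s_j$, a length $d_j$, and an amount $x_{ij}$ of time on machine $i$. An arc $j\to j'$ has length $s_{j'}-s_j-d_j$. For jobs $u,j$ in the same tree, let $\delta(u,j)$ be the total length of the jobs and arcs on the undirected path between them, endpoints included. This is a linear function of the variables.

We minimize $T$ subject to
$$\sum_ip_{ij}x_{ij}\ge\tfrac12,\qquad \sum_jx_{ij}\le T,\qquad 0\le x_{ij}\le d_j, \tag{4}$$
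$$d_j\ge1,\qquad s_j\ge0,\qquad s_j+d_j\le T,\qquad s_j+d_j\le s_{j'}\ \text{ for each arc }j\to j', \tag{5}$$
$$\sum_j(x_{ij}-z^{uR}_{ij})\le2R,\qquad \sum_ip_{ij}z^{uR}_{ij}\le\frac{2\delta(u,j)}R,\qquad 0\le z^{uR}_{ij}\le x_{ij}. \tag{6}$$
In (6), $u$ is any job, $j$ ranges over the tree of $u$, and $R\in\{1,2,4,\dots\}$. Informally, $z^{uR}$ is work that may lie more than $R$ steps away from $u$, and jobs close to $u$ have little such work. For $R\ge U$ we can take $z^{uR}=0$, so the program has polynomial size.

From now on, fix an optimal solution. The following lemma is proved in Appendix A.

**Lemma 7.** $T\le\mathrm{OPT}$.

Without (6), the gap is $\Omega(\log N/\log\log N)$; a gap of this order was already noted in [9]. Take a complete $b$-ary out-tree of depth $b$. Give the root its own machine, and let the children of each job run only on a machine reserved for them. No machine fails on its own jobs. Then (4) and (5) allow $T=b+1$, whereas following the last child to finish at each level shows $\mathrm{OPT}\ge b^2$.

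### Cutting the forest into cells

Let $\tau=T/L$, and let $g=2^\kappa$ be the power of two with $\sqrt L/K\le g<2\sqrt L/K$. Then $\kappa=\Theta(K)$ and $L/g\le K^2g$. Moreover, $2^g$ grows faster than every power of $L$. A job is *long* if $d_j>g\tau$.

Root each undirected tree arbitrarily, and let $\mathrm{sz}(v)$ be the number of jobs in the subtree of $v$. The words parent, child and descending refer to this rooting. A job is a *reversal* if the two-edge path to its grandparent exists and is not a directed path in either direction.

Give each job $v$ an interval $[\phi^-(v),\phi^+(v)]$ of length $d_v/\tau$. A root has $\phi^-=0$. If $v$ has parent $u$, put
$$\phi^-(v)=\phi^+(u)+\frac{\text{length of the arc joining }u,v}{\tau}+\log_2\frac{\mathrm{sz}(u)}{\mathrm{sz}(v)}+\mathbf 1[v\text{ is a reversal}].$$
The *span* of a descending path from $u$ to $v$ is $\phi^+(v)-\phi^-(u)$.

For $0\le k\le\kappa$, the edge from a parent $u$ to its child $v$ is *cut at level $k$* if $(\phi^-(u),\phi^+(v)]$ contains a multiple of $2^k$. The components that remain are the *level-$k$ cells*. Each cell lies within one cell of the next level. Level-$0$ cells are *pieces*, and level-$\kappa$ cells are *blocks*. For a set $C$ of jobs, write $d(C)=\sum_{j\in C}d_j$.

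**Lemma 8.**

1. *In a level-$k$ cell with more than one job, every descending path has span less than $2^k$. In particular, each long job is a block by itself.*
2. *Every piece is a directed path.*
3. *A descending path of span $S$ has at most $2(S/2^k+1)$ edges cut at level $k$. Every directed path meets $O(L/g)$ blocks.*
4. *A block $B$ other than a long job has $d(B)\le g2^g\tau$ and contains at most $(2g+3)2^g$ pieces.*

*Proof.* (1) Along a descending path from $u$ to $v\ne u$, the intervals of the edges cover $(\phi^-(u),\phi^+(v)]$. Inside a cell they contain no multiple of $2^k$. Every job of the cell lies on such a path.

(2) An edge that is uncut at level $0$ has $\mathrm{sz}(v)>\mathrm{sz}(u)/2$, and its child $v$ is not a reversal. So a piece neither branches nor changes direction.

(3) Any point lies in the intervals of at most two edges of a descending path, which gives the first claim. A directed path splits at its highest job into two descending paths. Each has length at most $T$ by (5), and contains at most one reversal after its first job. So each has span at most $2L+1$.

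(4) The claim is immediate for a single job. Otherwise, by (1), each job of $B$ has at least $2^{-g}$ times the subtree size of the highest job. The leaves of $B$ have disjoint subtrees, so there are at most $2^g$ of them. Apply (1) and (3) to the paths leading to them. ∎

### Finding an assignment with low local load

Write $y_i(C)=\sum_{j\in C}y_{ij}$.

**Lemma 9.** *We can compute $0\le y_{ij}\le x_{ij}$ with $\sum_ip_{ij}y_{ij}=1/4$ for every job, such that $y_i(C)\le64(\kappa+1)2^k\tau$ for every machine $i$ and every level-$k$ cell $C$ with more than one job.*

*Proof.* For each such cell, let $u$ be its highest job, and let $R$ be the power of two with
$$16(\kappa+1)2^k\tau\le R<32(\kappa+1)2^k\tau.$$
Lemma 8(1) gives $1\le\delta(u,j)<2^k\tau$ for $j\in C$. Thus $R\ge1$, and (6) gives $\sum_ip_{ij}z^{uR}_{ij}\le1/(8(\kappa+1))$.

Subtract from $x_{ij}$ the largest of these values $z^{uR}_{ij}$ over the cells containing $j$, if there are any. There are at most $\kappa+1$ such cells, so $\sum_ip_{ij}y_{ij}\ge3/8$. The load bound follows from (6). Finally, scale down. ∎

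From here on, "block" and "piece" exclude long jobs unless stated otherwise.

A block may use too many machines for a union bound, so we separate its small demands from the rest. For a block $B$ and a machine $i$, sort the jobs of $B$ by decreasing $p_{ij}y_{ij}$. Take the longest prefix with $\sum y_{ij}\le\tau/L$, and call its entries $y_{ij}$ *light*. The other entries are *heavy*. Let $\beta_{Bi}$ be the largest value $p_{ij}y_{ij}$ of a heavy entry, or $0$ if there is none.

The prefix together with the first heavy entry shows that $\sum_{j\in B}p_{ij}y_{ij}^2\ge\beta_{Bi}\tau/L$. Summing over $i$, and using $y_{ij}\le d_j$ and Lemma 8(4), gives
$$\sum_i\beta_{Bi}\le\frac{L\,d(B)}{4\tau}\le Lg2^g. \tag{7}$$

### Reducing congestion

The timetable is measured in *ticks*. The *rank* $r(P)$ of a piece is the least integer $r\ge0$ with $d(P)\le2^r\tau$. Ranks are at most $\kappa$, and a piece of positive rank is a single job.

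Within each block, contract the pieces to obtain an oriented tree. Give an arc $P\to P'$ the weight $2^{r(P)+1}+\sum_k2^k$, where the sum runs over the levels at which the arc is cut. Let $\mathrm{base}(P)$ be the largest weight of a directed path ending at $P$.

Each level-$k$ cell draws an independent uniform *shift* from $\{0,\dots,2^k-1\}$. The *window* of $P$ consists of $2^{r(P)+1}$ consecutive ticks. It starts at $\mathrm{base}(P)$ plus the sum of the shifts of all cells containing $P$.

**Lemma 10.** *If $P\to P'$ is an arc within a block, then the window of $P$ ends before that of $P'$ begins. All windows lie within $O(\kappa g)$ ticks.*

*Proof.* The two pieces receive the same shift at each level where the arc is uncut. At a level $k$ where it is cut, their shifts differ by less than $2^k$. This proves the first claim.

A path in the contracted tree comes from at most two descending paths of span less than $g$. By Lemma 8(3), it has $O(g/2^k)$ arcs cut at level $k$, so the terms $2^k$ total $O(\kappa g)$. It has $O(g)$ pieces, and those of positive rank have total length at most $2g\tau$. So the terms $2^{r(P)+1}$ total $O(g)$. The shifts and the window length add $O(g)$. ∎

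For a machine $i$ and a tick $\sigma$, define
$$X_i(\sigma)=\sum_{P:\ \sigma\text{ in the window of }P}\frac{y_i(P)}{2^{r(P)}\tau}.$$
Let $X_i'(\sigma)$ be the same sum restricted to light entries. The next lemma, proved in Appendix A, is where the local load constraints are used.

**Lemma 11.** *There is a power of two $\Gamma=\Theta(K^2g)$ such that, for all $i$ and $\sigma$,*
$$\Pr\{X_i(\sigma)>\Gamma\}\le e^{-3g},\qquad \Pr\{X_i'(\sigma)>\Gamma\}\le e^{-3gL}.$$

### Running the timetable

A *slot of rank $r$* is an interval of $2^r$ ticks starting at a multiple of $2^r$. Assign each piece to a slot of its rank inside its window.

Consider a nonempty slot of rank $r$, and let $t=2^r\tau$, so $t\ge1$. When the slot begins, each of its pieces submits the longest ready chain that starts at its first unfinished job, if there is one. A submitted chain is *pending* until it is finished or discarded. The *heavy load* of a machine is the sum of its heavy entries over the pending chains, as originally submitted. The *light load* is defined likewise.

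All machines start the slot *open*. For $\Lambda=\Gamma,\Gamma/2,\dots,1$, perform the following phase.

1. Close every machine whose heavy load exceeds $\Lambda t$, for the rest of the slot. If any light load exceeds $\Lambda t$, abort the slot.
2. Discard the chains of every block $B$ with $\sum_{i\text{ closed}}\beta_{Bi}>1/8$.
3. Call Lemma 3 a total of $100(\Lambda+3g)$ times on the unfinished parts of the pending chains. Use $\alpha=1/(2\Lambda)$, and set the heavy entries of closed machines to zero.

The calls are legitimate. Each machine has load at most $2\Lambda t$ by step 1, and each job retains $\sum_ip_{ij}y_{ij}\ge1/8$ by step 2.

A slot makes $O(\Gamma+g\log\Gamma)=O(\Gamma)$ calls, so it needs $O(K\Gamma2^r\tau)$ steps. In every tick we therefore reserve $\Theta(K\Gamma\tau)$ steps for each of the $\kappa+1$ ranks. Rounding this number up costs only a constant factor, since $g\tau\ge1$ unless every job is long, in which case there is no timetable. The whole timetable takes
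$$O(\kappa g\cdot\kappa\cdot K\Gamma\tau)=O(K^5g^2T/L)=O(K^3T) \tag{8}$$
steps.

A block *fails* if one of its submitted chains is unfinished at the end of its slot.

**Lemma 12.** *Whichever jobs have finished before the timetable is drawn, each block fails with probability at most $2^{-g}$.*

*Proof.* Consider a phase, and let $\omega\in\{1,L\}$. Fix weights in $[0,1]$ on the pending chains, with total at most $\omega\Lambda$. While the pending weight exceeds $\omega\Lambda/2$, each call satisfies, conditionally on the past,
$$\mathrm E\,e^{-w(F)}\le e^{-\omega/96}+1/N\le e^{-\omega/100}.$$
The weight finished during the phase is at most $\omega\Lambda$. Multiplying the conditional bounds and applying Markov's inequality, the probability that more than $\omega\Lambda/2$ remains is at most
$$e^{\omega\Lambda}e^{-\omega(\Lambda+3g)}=e^{-3g\omega}. \tag{9}$$
We apply (9) in three ways.

*Closed machines.* Weight each chain by its heavy load on an open machine $i$, divided by $t$, and take $\omega=1$. By (9), this load is at most $\Lambda t/2$ after the phase, except with probability $e^{-3g}$. At the start of the slot it is at most $tX_i(\sigma)$, where $\sigma$ is the first tick. With Lemma 11, machine $i$ is closed in a given slot with probability at most $(2+\log_2\Gamma)e^{-3g}$. By (7) and Markov's inequality, the chains of $B$ are discarded in that slot with probability at most $8Lg2^g(2+\log_2\Gamma)e^{-3g}$.

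*Aborted slots.* Weight each chain by $L/t$ times its light load on machine $i$, and take $\omega=L$. These weights are at most $1$. The same argument, with a union bound over machines, shows that a slot aborts with probability at most $m(2+\log_2\Gamma)e^{-3gL}\le e^{-3g}$.

*Unfinished chains.* In the last phase, give one pending chain weight $1$ and all others weight $0$. Here $\omega=\Lambda=1$, so that chain remains pending with probability at most $e^{-3g}$.

There are $O(\kappa g)$ slots, and $B$ has $O(g2^g)$ pieces. Hence $B$ fails with probability at most $L^{O(1)}2^ge^{-3g}\le2^{-g}$. ∎

### Handling long jobs

A *round* draws and runs a fresh timetable, and then uses Theorem 2 to finish all long jobs that are eligible at that point. Our schedule repeats rounds until every job has finished.

*Proof of Theorem 1.* By (8), Lemma 7 and Theorem 2, each round has expected length $O(K^3\,\mathrm{OPT})$ given the past. It remains to bound the expected number $Y$ of rounds. In this proof, each long job counts as a block that never fails.

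Suppose that, at the start of a round, all predecessors of a job $v$ outside its block have finished. Then $v$ finishes by the end of the round unless its block fails. This is clear for a long job. For other jobs, apply induction to $v$ and its predecessors within the block, in topological order. By Lemma 10, when the slot of such a job begins, all its predecessors in other pieces have finished. So the job is either finished already or part of the submitted chain. In particular, $Y$ is finite almost surely.

Let $v_1$ be a job finishing in round $Y$. If $v_l$ has predecessors outside its block, let $v_{l+1}$ be one of them that finishes last. These jobs lie on one directed path, in distinct blocks. By Lemma 8(3), any directed path meets at most $b=O(L/g)$ blocks.

In every round strictly between the finishing rounds of $v_{l+1}$ and $v_l$, the block of $v_l$ fails. For the last job of the sequence, the same holds in every round before it finishes. So in at least $Y-b$ rounds, some block on this path fails.

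There are at most $N^2$ directed paths. For a fixed path, Lemma 12 bounds the conditional probability of such a round by $b2^{-g}$. Therefore, for $r\ge2b$,
$$\Pr\{Y=r\}\le N^2\,2^r\,(b2^{-g})^{r/2}\le N^2\,2^{-gr/4}.$$
It follows that $\mathrm E\,Y=O(L/g)=O(K\sqrt L)$. The expected makespan is thus $O(K^4\sqrt L\cdot\mathrm{OPT})$. ∎

## 5 Conclusion

Forest precedence constraints in SUU do not force a logarithmic loss. The square root in Theorem 1 comes from balancing two costs. Blocks of span $g$ require about $(\log N)/g$ rounds, and making them fail with probability $2^{-g}$ slows them by a factor of about $g$. A way to repair a failure without waiting for the next round might lower the exponent. We do not know whether forests admit a ratio polynomial in $\log\log N$.

## A Proofs

*Proof of Lemma 5.* First solve
$$\bar\lambda_u=\lambda_u\exp\Big(\sum_vW(u,v)\bar\lambda_v\Big).$$
In the coordinates $\bar\lambda_u/\lambda_u$, the right side maps the cube with sides $[1,2]$ into itself. Its Lipschitz constant in the maximum norm is at most $\rho e^{2\rho}<1/2$. So there is a solution with $\lambda\le\bar\lambda\le2\lambda$, and iteration finds it to exponential accuracy.

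Generate a random forest as follows. The number of roots at station $u$ is Poisson with mean $\bar\lambda_u$. Each vertex at $u$ has a Poisson number of children at $v$, with mean $W(u,v)\bar\lambda_v$. All these numbers are independent. Label each vertex with a uniformly random token of its chain.

A given forest with distinct labels has probability
$$e^{-\sum_u\bar\lambda_u}\prod_c\Big(\frac{\bar\lambda_{u(c)}}M\,e^{-\sum_vW(u(c),v)\bar\lambda_v}\Big)\prod_{c\text{ with a parent }c'}W(u(c),u(c')).$$
Each bracket equals $\lambda_{u(c)}/M$. Hence conditioning on distinct labels, and adding uniform orders, gives exactly $\mu$.

Now consider the forest before conditioning. Let $G_u$ be the expectation of $e^{Z_f}$ for a single tree rooted at $u$. Then
$$\ln G_u=f(u)+\sum_vW(u,v)\bar\lambda_v(G_v-1).$$
Since $e^{1+4\rho}<3$, induction on the depth of truncated trees gives $G_u\le3$. Hence $G_u-1\le2\ln G_u$.

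Put $S=\sum_u\bar\lambda_u(G_u-1)$, so that $\mathrm E\,e^{Z_f}=e^S$ for the whole forest. By the symmetry of $W$,
$$S\le4\sum_u\lambda_uf(u)+4\rho S,\qquad\text{and so}\qquad S\le5\sum_u\lambda_uf(u).$$
Taking $f=1$ and using (1), the forest has more than $N$ vertices with probability at most $e^{-N/2}$. Its labels are therefore distinct with probability at least $1-2N^{-3}$. So conditioning increases expectations by a factor of at most $1+N^{-2}$. Rejection sampling, cut off after polynomial time, has exponentially small error. ∎

*Proof of Lemma 7.* Run an optimal schedule. Let $S_j+1$ be the first step in which job $j$ runs, and $C_j$ the step in which it finishes.

List the attempts at $j$ chronologically, breaking ties by machine index. Call an attempt *early* if the success probabilities of the attempts before it sum to less than $1$. Let $\hat x_{ij}$ count the early attempts by machine $i$, and put $M_j=\sum_ip_{ij}\hat x_{ij}$. Then $M_j\le2$.

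Whether an attempt is early is decided before its outcome is known. So the probability that some early attempt succeeds is at most $\mathrm E\,M_j$. If none succeeds, there is a later attempt, so $M_j\ge1$. This also has probability at most $\mathrm E\,M_j$. Hence $\mathrm E\,M_j\ge1/2$. It follows that
$$x_{ij}=\mathrm E\,\hat x_{ij},\qquad s_j=\mathrm E\,S_j,\qquad d_j=\mathrm E[C_j-S_j],\qquad T=\mathrm{OPT}$$
satisfy (4) and (5).

Let $\hat\delta(u,j)$ be the total length of the time intervals $[S_v,C_v]$ for jobs $v$, and $[C_v,S_{v'}]$ for arcs $v\to v'$, on the path from $u$ to $j$. Its expectation is $\delta(u,j)$. These intervals have a connected union. So if $\hat\delta(u,j)\le R$, every attempt at $j$ occurs between times $S_u-R$ and $S_u+R$.

Set
$$z^{uR}_{ij}=\mathrm E\big[\hat x_{ij}\,\mathbf 1[\hat\delta(u,j)>R]\big].$$
A machine makes at most $2R$ attempts in that time range, which gives the first constraint of (6). The second follows from $M_j\le2$ and Markov's inequality, and the third is immediate. ∎

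*Proof of Lemma 11.* Fix $i$, and let $\theta=1/(700\kappa(\kappa+1))$. For a level-$k$ cell $C$, let $X_C(\sigma)$ be the contribution of its pieces to $X_i(\sigma)$ when only the shifts of levels at most $k$ are applied. Put
$$f_C(\sigma)=\ln\mathrm E\,e^{\theta X_C(\sigma)}\ge0\qquad(\sigma\in\mathbb Z).$$
We show by induction on $k$ that
$$\max\{\|f_C\|_1,\ 2^k\|f_C\|_\infty\}\le2\theta(1+1/\kappa)^k\,y_i(C)/\tau. \tag{10}$$
For $k=0$ there is no randomness, and $\|f_C\|_1=2\theta y_i(C)/\tau$.

For $k\ge1$, let $\psi$ be the sum of $f_{C'}$ over the level-$(k-1)$ cells $C'$ in $C$. If $C$ is a single job, its contribution never exceeds $1$, so $\|\psi\|_\infty\le\theta$. Otherwise, the induction hypothesis and Lemma 9 give $\|\psi\|_\infty\le256e(\kappa+1)\theta$. In both cases $\|\psi\|_\infty\le1/\kappa$.

The shifts inside different cells $C'$ are independent. Using $\ln a\le a-1$, and $e^x-1\le x+x^2$ for $0\le x\le1$, we obtain
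$$f_C(\sigma)=\ln\Big(2^{-k}\sum_{s=0}^{2^k-1}e^{\psi(\sigma-s)}\Big)\le\Big(1+\frac1\kappa\Big)2^{-k}\sum_{s=0}^{2^k-1}\psi(\sigma-s).$$
Both $\|f_C\|_1$ and $2^k\|f_C\|_\infty$ are thus at most $(1+1/\kappa)\|\psi\|_1$, which proves (10).

Different blocks are independent, and their loads on machine $i$ total at most $T=L\tau$. Hence
$$\ln\mathrm E\,e^{\theta X_i(\sigma)}\le2e\theta L/g\le2e\theta K^2g.$$
Let $\Gamma$ be the least power of two that is at least $12K^2g+3g/\theta$. Markov's inequality gives the first bound.

Finally, $LX_i'(\sigma)$ is a sum of independent contributions in $[0,1]$, one for each block. Because of the block's own shift, the window of $P$ contains $\sigma$ with probability at most $2^{r(P)+1}/g$. So $\mathrm E\,X_i'(\sigma)\le2L/g\le\Gamma/6$, and a Chernoff bound gives
$$\Pr\{X_i'(\sigma)>\Gamma\}\le2^{-\Gamma L}\le e^{-3gL}.\qquad∎$$
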